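\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{{\scriptstyle \times}}
\newcommand{\z}{{\scriptstyle 0}}

\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Which banded Householder products represent every subspace?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the fixed patterns of contiguous supports for which a product of Householder reflections represents every $n$-dimensional subspace of $\R^m$ as the span of its first $n$ columns. The patterns using the optimal $n(m-n)$ parameters correspond to the border strip tableaux of an $n \times (m-n)$ rectangle. In particular, one with $w$ parameters in every reflection exists exactly when $w$ divides $n$ or $m-n$. Without contiguity, any parameter counts which sum to $n(m-n)$ can be prescribed, provided that none exceeds $(\max(n,m-n)+1)/2$. For wider reflections we show that counting dimensions can fail for every choice of supports.
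\end{abstract}

\end{frontmatter}

Let $1 \le n < m$ and $k = m-n$. Irving \cite{irving} represents any $n$-dimensional subspace of $\R^m$ by a banded product of Householder reflections with $nk = \dim \Gr_n(m)$ parameters. He gives two bands, one with $n$ reflections of $k$ parameters each and one with $k$ reflections of $n$ parameters each. Other particular products with a minimal number of parameters are used in system identification \cite{mullhaupt}, quantum chemistry \cite{shepard} and quantum computing \cite{jiang}. We ask which bands work in general, and what is lost by insisting on a band. We have not found either question in the literature.

Write $[a,b] = \{a,\ldots,b\}$. A \emph{pattern} is a sequence of sets $S_1,\ldots,S_r \subset [1,m]$ with \emph{widths} $w_i = |S_i|-1 \ge 1$. It describes the products
\begin{equation}\label{product}
G = H_1 H_2 \cdots H_r, \qquad H_i = I - \frac{2 v_i v_i^T}{v_i^T v_i},
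\end{equation}
in which each $v_i \ne 0$ vanishes outside $S_i$, so that $H_i$ has $w_i$ parameters. The pattern is \emph{banded} if each $S_i$ is an interval. The intervals may have different lengths and come in any order.

Let $F_j = \spn(e_1,\ldots,e_j)$ and $E = F_n$. A pattern is \emph{universal} if every subspace in $\Gr_n(m)$ has the form $GE$, or equivalently if every $A \in \R^{m \times n}$ has a factorization
\begin{equation*}
A = G \begin{pmatrix} B \\ 0 \end{pmatrix}, \qquad B \in \R^{n \times n}.
\end{equation*}
Since $GE$ depends smoothly on a point in a product of projective spaces of dimensions $w_i$, Sard's theorem shows that a universal pattern has $\sum w_i \ge nk$. We call a universal pattern \emph{optimal} if equality holds. Theorems \ref{range}--\ref{count} treat banded patterns, and Theorems \ref{wrap} and \ref{wide} treat arbitrary supports.

The subspaces reached by a banded pattern can be found by moving tokens. Regard an $n$-element set $J \subset [1,m]$ as a placement of tokens on rows. Given an interval $S$, let $p$ be its first occupied row and $q$ its last vacant row. If both exist and $p<q$, define $S \cdot J$ by moving the token at $p$ to $q$. Otherwise put $S \cdot J = J$. Let $c_J(j) = |J \cap [1,j]|$, and define the Schubert variety
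\begin{equation*}
X_J = \{ V \in \Gr_n(m) : \dim (V \cap F_j) \ge c_J(j) \text{ for all } j \}.
\end{equation*}
Thus $V \in X_J$ exactly when $V$ has a basis matrix with \emph{staircase} $J$, meaning that the $l$th column vanishes below the $l$th smallest element of $J$. We call that element the \emph{step} of the column.

\begin{theorem}\label{range}
For any banded pattern $S_1,\ldots,S_r$, the set of subspaces $GE$ with $G$ of the form (\ref{product}) is exactly $X_J$, where
\begin{equation}\label{final}
J = S_1 \cdot (S_2 \cdot \ldots (S_r \cdot [1,n]) \ldots).
\end{equation}
\end{theorem}
\begin{proof}
Since $X_{[1,n]} = \{E\}$, it suffices to treat one reflection. Fix any placement $J$ and an interval $S = [a,b]$, and let $J' = S \cdot J$. We show that
\begin{equation}\label{onestep}
\{ HV : V \in X_J,\ H \text{ a reflection supported in } S \} = X_{J'}.
\end{equation}

Let $V \in X_J$ and $d(j) = \dim(HV \cap F_j)$. If $j<a$ or $j \ge b$, then $HF_j = F_j$ and so $d(j) \ge c_J(j)$. Now let $a \le j < b$. If $[a,j]$ has no token, then
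\begin{equation*}
d(j) \ge d(a-1) \ge c_J(a-1) = c_J(j),
\end{equation*}
and if $[j+1,b]$ has no vacancy, then
\begin{equation*}
d(j) \ge d(b) - (b-j) \ge c_J(b) - (b-j) = c_J(j).
\end{equation*}
In all these cases $c_{J'}(j) = c_J(j)$. The remaining indices are those with $p \le j < q$, for which $c_{J'}(j) = c_J(j)-1$. Here $d(j) \ge c_J(j)-1$ because $H$ fixes a hyperplane pointwise. Hence $HV \in X_{J'}$.

For the reverse inclusion, given $V' \in X_{J'}$ we need a reflection $H$ supported in $S$ with $HV' \in X_J$. If $J'=J$, we have just shown that any $H$ will do. Otherwise let $A$ be a basis matrix for $V'$ with staircase $J'$, and let $j_1 < \cdots < j_h$ be the tokens strictly between $p$ and $q$, where $h \ge 0$. Let $(C\ \ c)$ be the block of $A$ in rows $[p,q]$ and in the columns with steps $j_1,\ldots,j_h,q$, with $c$ its last column. Working in these rows, factor
\begin{equation*}
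(e_p\ \ C) = UR,
\end{equation*}
where $R$ is upper triangular and $U$ has $h+1$ orthonormal columns which vanish below rows $p,j_1,\ldots,j_h$ respectively. Gram--Schmidt gives such a $U$ even when the rank is deficient. If the residual of the $l$th column of $C$ is zero, use any unit vector in rows $[p,j_l]$ orthogonal to the $l$ earlier columns of $U$. One exists since $j_l - p \ge l$.

Choose a unit vector $y$ in the range of $U$ with $C^T y = 0$. Let $W$ be the orthogonal complement of $y$ in that range, so that $W$ contains the columns of $C$. Let $x$ be the component of $c$ orthogonal to $W$, and take the Householder vector
\begin{equation*}
v = x \pm \|x\| y,
\end{equation*}
with the sign of $x^T y$ (either sign if this is zero). If $x=0$, take $v=y$. Then $H$ fixes $W$ pointwise and sends $x$ to a multiple of $y$, so $H (C\ \ c) = UM$ for a square matrix $M$. An RQ decomposition $M = R'Q$ gives
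\begin{equation*}
H (C\ \ c)\, Q^T = UR'.
\end{equation*}
Multiplying these $h+1$ columns of $HA$ by $Q^T$ therefore gives them the steps $p,j_1,\ldots,j_h$. The other columns have steps less than $p$ or greater than $q$, and keep them because $H$ acts only on rows $[p,q]$. The result has staircase $J$, which proves (\ref{onestep}).
\qed\end{proof}

The second half of the proof is an algorithm. For a universal pattern, reduce $A$ to the staircase $[k+1,m]$ by an RQ decomposition of its last $n$ rows, as in \cite{irving}, and then find $H_1,\ldots,H_r$ in turn. The matrix is changed only by orthogonal transformations, and its rank plays no role. Each $H_i$ fits in $w_i$ numbers: write its unit Householder vector on $S_i$ as $(\nu,u)$ with first entry $\nu \ge 0$, store $t = u/(1+\nu)$, and recover the direction as $(1-t^Tt,\,2t)$. Applying an optimal product to a vector takes $4nk + O(r)$ flops.

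To list the optimal bands we need some terminology. A \emph{border strip} is a difference of two nested Young diagrams which is edge connected and contains no $2 \times 2$ square. A \emph{border strip tableau} of a diagram is a way of building it from the empty diagram by adding one border strip at a time.

\begin{theorem}\label{classify}
Given a banded pattern, define $J$ by (\ref{final}) and let $\rho = |J \cap [1,k]|$. Then
\begin{equation}\label{error}
\max_{V \in \Gr_n(m)} \ \min_G \ \sum_{l=1}^n \sin^2 \theta_l(V,GE) = \rho,
\end{equation}
where $\theta_l$ are the principal angles and $G$ ranges over (\ref{product}). In particular, the pattern is universal if and only if $J = [k+1,m]$. The optimal banded patterns are in bijection with the border strip tableaux of the $n \times k$ rectangle, the successive strips having $w_r,\ldots,w_1$ cells.
\end{theorem}
\begin{proof}
Every member of $X_J$ meets $F_k$ in dimension at least $\rho$, and so has at least $\rho$ principal angles equal to $\pi/2$ with $V = F_k^\perp$. This is the lower bound in (\ref{error}).

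As long as a token remains in $[1,k]$, the interval $[1,m]$ moves one from $[1,k]$ to $[k+1,m]$. After $\rho$ such moves we reach $[k+1,m]$, and $X_{[k+1,m]} = \Gr_n(m)$. By (\ref{onestep}), every $V$ is obtained from some $V' \in X_J$ by $\rho$ reflections. Then $\dim(V \cap V') \ge n-\rho$, which gives the upper bound.

The sum of the token positions grows by $nk$ between $[1,n]$ and $[k+1,m]$, and the move made by $S_i$ contributes at most $w_i$. A banded pattern is therefore optimal exactly when it ends at $[k+1,m]$ and every interval moves a token from its first row to its last. So optimal banded patterns correspond to sequences of forward jumps of tokens into vacant rows, leading from $[1,n]$ to $[k+1,m]$.

Associate to $\{j_1 < \cdots < j_n\}$ the Young diagram with row lengths $j_n-n,\ldots,j_1-1$. This is a bijection onto the diagrams inside the $n \times k$ rectangle, taking $[1,n]$ to the empty diagram and $[k+1,m]$ to the full one. Under it, jumps of length $w$ are precisely additions of border strips with $w$ cells \cite[chap.\ I.1, ex.\ 8]{macdonald}.
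\qed\end{proof}

\begin{figure}
\begin{equation*}
\begin{array}{c@{\qquad}c@{\qquad}c}
\begin{array}{|cccc|}\hline 3&3&3&3 \\ 2&2&2&2 \\ 1&1&1&1 \\ \hline\end{array} &
\begin{array}{|cccc|}\hline 3&3&3&3 \\ 3&2&2&2 \\ 3&2&1&1 \\ \hline\end{array} &
\begin{array}{|cccc|}\hline 4&4&2&2 \\ 4&3&2&1 \\ 3&3&1&1 \\ \hline\end{array} \\
& & \\
\left(\begin{array}{ccc}
\x&\z&\z \\ \x&\x&\z \\ \x&\x&\x \\ \x&\x&\x \\ \x&\x&\x \\ \z&\x&\x \\ \z&\z&\x
\end{array}\right) &
\left(\begin{array}{ccc}
\z&\z&\x \\ \z&\x&\x \\ \x&\x&\x \\ \x&\x&\x \\ \x&\x&\x \\ \z&\x&\x \\ \z&\z&\x
\end{array}\right) &
\left(\begin{array}{cccc}
\z&\z&\x&\z \\ \z&\z&\x&\x \\ \x&\z&\x&\x \\ \x&\x&\x&\x \\ \x&\x&\z&\x \\ \x&\x&\z&\z \\ \z&\x&\z&\z
\end{array}\right)
\end{array}
\end{equation*}
\caption{\label{strips} Three border strip tableaux for $n=3$, $m=7$, above the corresponding optimal patterns $(v_1 \cdots v_r)$. The strip labelled $i$ gives $v_i$, and strips are added in decreasing order of their labels. The first pattern is the band of \cite{irving}.}
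\end{figure}

Figure~\ref{strips} shows some examples. The two bands of \cite{irving} cut the rectangle into rows and, once the coordinates are reversed, into columns. By (\ref{error}), no band is close to universal without being universal: if it misses any subspace, it misses one by a right angle.

For $n \le k$ every token must move, so at least $n$ reflections are needed. With exactly $n$, each token jumps once. The optimal banded patterns with $n$ reflections are therefore the $(n!)^2$ patterns
\begin{equation*}
S_i = [\sigma(i),\, k+\tau(i)],
\end{equation*}
where $\sigma$ and $\tau$ are arbitrary permutations of $[1,n]$. When $k=n$ we have $w_i + 1 = \tau(i) + (n+1-\sigma(i))$. Deciding whether an integer vector is a sum of two permutations is strongly NP-complete \cite{yu}, so it is NP-complete to decide whether $n$ prescribed widths belong to an optimal band for $\Gr_n(2n)$. With a common bound on the widths, however, there is a closed formula:

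\begin{theorem}\label{count}
Let $w \ge 1$, and let $\alpha$ and $\beta$ be the remainders of $n$ and $k$ on division by $w$. The least number of reflections in a universal banded pattern with all widths at most $w$ is
\begin{equation}\label{least}
\frac{nk - \alpha\beta}{w} + \min(\alpha,\beta).
\end{equation}
In particular, an optimal banded pattern with all widths equal to $w$ exists if and only if $w$ divides $n$ or $k$.
\end{theorem}
\begin{proof}
Fill the first $n-\alpha$ rows of the rectangle with vertical bars of length $w$, taking $w$ rows at a time from left to right. Next fill the first $k-\beta$ columns of the remaining rows with horizontal bars of length $w$, one row at a time. This uses $(nk-\alpha\beta)/w$ bars and leaves an $\alpha \times \beta$ corner, which we fill with $\min(\alpha,\beta)$ bars of length $\max(\alpha,\beta) < w$. The result is a border strip tableau, so (\ref{least}) is attained by Theorem~\ref{classify}.

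For the lower bound, call the boundary between rows $j$ and $j+1$ \emph{gap} $j$. In a universal banded pattern, the number of token moves across gap $j$ is $\min(j,n) - \max(0,j-k)$. This is also the number of cells $(s,t) \in [1,n] \times [1,k]$ with $s+t-1=j$. Color gap $j$ by $j \bmod w$ and cell $(s,t)$ by $(s+t-1) \bmod w$. A move of length at most $w$ crosses at most one gap of each color, so $r$ is at least the number of cells of any one color. Each of the $(nk-\alpha\beta)/w$ full bars above contains every color, and the corner has an antidiagonal of $\min(\alpha,\beta)$ cells of a single color. This proves (\ref{least}).

Finally, $w$ times (\ref{least}) equals $nk + \min(\alpha,\beta)(w - \max(\alpha,\beta))$, which is $nk$ exactly when $\alpha$ or $\beta$ is zero.
\qed\end{proof}

Thus a band can need more reflections than the dimension suggests, even when $w$ divides $nk$. For widths up to half the longer side of the rectangle, this loss is due entirely to contiguity. It disappears if we use other supports and let one reflection create zeros in two columns at once.

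\begin{theorem}\label{wrap}
Let $w_1,\ldots,w_r$ be positive integers with sum $nk$, each satisfying $2w_i \le \max(n,k)+1$. Then there is an optimal pattern, not necessarily banded, with these widths in this order. In particular, if $2w \le \max(n,k)+1$, the least number of reflections in a universal pattern with all widths at most $w$ is $\lceil nk/w \rceil$.
\end{theorem}
\begin{proof}
We first construct the reflection which serves two columns.
\begin{quote}
$(\ast)$ Let $T$, $Z$ and $\{q\}$ be disjoint sets of rows. For any $x,y \in \R^m$ there is a reflection $H$ supported in their union such that $Hy$ vanishes on $T$ and $Hx$ vanishes on $Z$.
\end{quote}
If $T$ or $Z$ is empty, this is the usual Householder step. Otherwise choose unit vectors $f$ and $g$, supported in $T$ and $Z$ respectively, such that the restriction of $y$ to $T$ is a multiple of $f$ and that of $x$ to $Z$ is a multiple of $g$. For $v \in \spn(f,g,e_q)$, the corresponding restrictions of $Hy$ and $Hx$ are still multiples of $f$ and $g$. So we need only $f^T Hy = g^T Hx = 0$, which asks for a common nonzero root of the quadratic forms
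\begin{align*}
\phi(v) &= (v^Tv)(f^Ty) - 2(f^Tv)(v^Ty), \\
\psi(v) &= (v^Tv)(g^Tx) - 2(g^Tv)(v^Tx)
\end{align*}
on this three dimensional space. Two real quadratic forms in at least three variables either have such a root or have a positive definite linear combination \cite{calabi}. Since $\phi(f) = -\phi(g)$ and $\psi(f) = -\psi(g)$, no combination is positive definite. This proves $(\ast)$.

We have $GE=V$ if and only if $GE^\perp = V^\perp$, so reversing the rows turns a universal pattern for $\Gr_k(m)$ into one for $\Gr_n(m)$. We may therefore assume $2\bar w \le k+1$, where $\bar w = \max w_i$. Let $K = [n+1,m]$. Given a subspace, an RQ decomposition provides an orthonormal basis $A = (a_1 \cdots a_n)$ whose top $n \times n$ block is upper triangular. We apply $H_1,H_2,\ldots$ to $A$ in $n$ stages. At the start of stage $i$, the following hold for some $z$ with $0 \le z < \bar w$:
\begin{enumerate}
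\item The first $i-1$ columns are $\pm e_1,\ldots,\pm e_{i-1}$, and no reflection has acted on rows $[i,n]$.
\item The widths used so far sum to $(i-1)k+z$.
\item The column $a_i$ vanishes on $z$ cyclically consecutive rows of $K$, which depend only on the widths.
\end{enumerate}
For $i=1$ these hold with $z=0$.

By the first property, orthogonality and triangularity, $a_i$ is supported in $\{i\} \cup K$. Change its sign if necessary so that $e_i^T a_i \ge 0$, and put
\begin{equation*}
y = a_i, \qquad x = a_{i+1} - \gamma y, \qquad \gamma = \frac{e_i^T a_{i+1}}{1 + e_i^T y},
\end{equation*}
or $x=0$ if $i=n$. Then
\begin{equation}\label{perp}
x^T(y + e_i) = 0.
\end{equation}
We update $x$ and $y$ along with $A$. Reflections supported in $K$ fix $e_i$, and so preserve both (\ref{perp}) and $e_i^T y$.

For this stage, renumber the rows of $K$ cyclically as $1,\ldots,k$ so that $y$ vanishes on the first $z$ of them. Let $w_s$ be the next unused width, and let $t$ be least with $z + w_s + \cdots + w_t \ge k$. It exists by the second property, and $t \ge s$ since $z<k$. Set
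\begin{equation*}
b = k - w_t, \qquad c = z + w_s + \cdots + w_{t-1}.
\end{equation*}
The choice of $t$ gives $b \le c < k$, and the bound on the widths gives $z \le \bar w - 1 \le k - \bar w \le b$.

For $l = s,\ldots,t-1$, let $u = z + w_s + \cdots + w_{l-1}$ and let $S_l$ consist of the rows numbered $u+1,\ldots,u+w_l+1$ of $K$. These exist since $u + w_l \le c < k$. Apply $(\ast)$ with $q$ the last of these rows, $T$ the others numbered at most $b$, and $Z$ the rest. The later reflections in this list do not act on $T \cup Z$. After $H_{t-1}$, therefore, $y$ vanishes on rows $1,\ldots,b$ of $K$ and $x$ vanishes on rows $b+1,\ldots,c$ of $K$.

Now let $S_t$ consist of row $i$ of the top block together with rows $b+1,\ldots,k$ of $K$. It has width $w_t$ and supports the nonzero vector $v_t = y+e_i$. The reflection $H_t$ sends $y$ to $-e_i$, and fixes $x$ by (\ref{perp}). If $i<n$, the new column $a_{i+1} = x - \gamma e_i$ thus vanishes on $z' = c-b < w_t$ consecutive rows of $K$. The widths used now sum to $ik+z'$, so the three properties hold for the next stage.

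After stage $n$ the widths are exhausted and the columns span $E$. The supports depend only on the widths, so they form an optimal pattern. The last claim follows by splitting $nk$ into $\lceil nk/w \rceil$ parts of size at most $w$, and using $\sum w_i \ge nk$ for the lower bound.
\qed\end{proof}

These patterns are nearly banded. When $2\bar w \le k+1$, each support is an interval of the last $k$ rows which may wrap around, together with at most one other row.

One might expect Theorem~\ref{wrap} to extend to all widths up to $k$, where the band of \cite{irving} is optimal. It does not, because of an obstruction that depends on lengths of vectors as well as dimensions:

\begin{theorem}\label{wide}
Suppose that a universal pattern has $r$ supports, each of which omits at least $nr$ of the last $k$ rows. Then
\begin{equation*}
r \ge n + \frac{n}{4\sqrt r}.
\end{equation*}
In particular, let $n \ge 17$ and $k = (n+1)d$ for an integer $d > n(n+1)$. Then no pattern of $n+1$ supports of width $nd$ is universal, although these widths are less than $k$ and sum to $nk$.
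\end{theorem}
\begin{proof}
Choose greedily disjoint $n$-element sets $D_1,\ldots,D_r \subset [n+1,m]$ with $D_i \cap S_i = \emptyset$. Write $P_i$ for the coordinate projection onto the rows $D_i$, and $P_W$ for the orthogonal projection onto a subspace $W$. Let $V$ be the range of the $m \times n$ matrix which has the block $I/\sqrt r$ in each $D_i$ and is zero elsewhere. Then $V \perp E$, and
\begin{equation}\label{spread}
\|P_i u\| = \|u\|/\sqrt r \qquad \text{for all } u \in V.
\end{equation}

Suppose $V = H_1 \cdots H_r E$. The space $E + \spn(v_1,\ldots,v_r)$ contains $V$ and has dimension at most $n+r$. It is therefore an orthogonal sum $E \oplus V \oplus N$ with $\dim N \le r-n$.

Put $V_0 = V$ and $V_i = H_i V_{i-1}$, so that $V_r = E$. The reflection $H_i$ fixes pointwise some $(n-1)$-dimensional subspace of $V_{i-1}$. Let $x_i \in V_{i-1}$ be a unit vector orthogonal to that subspace, and let $y_i = H_i x_i$ and $u_i = x_i - y_i$. Then $P_{V_{i-1}} - P_{V_i} = x_ix_i^T - y_iy_i^T$, whence
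\begin{equation*}
\sum_{i=1}^r \left(x_ix_i^T - y_iy_i^T\right) = P_V - P_E.
\end{equation*}
Multiplying by $P_V$ or $P_E$ and taking traces gives
\begin{equation*}
\sum_i \left(\|P_V x_i\|^2 - \|P_V y_i\|^2\right) = n = \sum_i \left(\|P_E y_i\|^2 - \|P_E x_i\|^2\right).
\end{equation*}
The $i$th term on the left is at most $2\|P_V u_i\|$. Moreover $\sum \|P_V x_i\|^2 \ge n$ and $\sum \|P_E y_i\|^2 \ge n$. Since $x_i$ and $y_i$ are unit vectors, $\sum \|P_N x_i\|^2$ and $\sum \|P_N y_i\|^2$ are then at most $r-n$. Thus
\begin{equation}\label{sums}
\sum_i \|P_V u_i\| \ge \frac n2, \qquad \sum_i \|P_N u_i\|^2 \le 4(r-n).
\end{equation}

As a multiple of $v_i$, the vector $u_i$ lies in $E \oplus V \oplus N$ and vanishes on $D_i$. Hence $P_iP_V u_i = -P_iP_N u_i$. The $D_i$ are disjoint, so $\sum \|P_iP_N\|_F^2 \le \dim N \le r-n$. By (\ref{spread}), (\ref{sums}) and the Cauchy--Schwarz inequality,
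\begin{equation*}
\frac{n}{2\sqrt r} \le \sum_i \|P_iP_V u_i\| \le \sum_i \|P_iP_N\|_F\, \|P_N u_i\| \le 2(r-n).
\end{equation*}
For the last claim, each support omits at least $d-1 \ge n(n+1)$ of the last $k$ rows, and $n > 4\sqrt{n+1}$ when $n \ge 17$.
\qed\end{proof}

We have not determined the least number of reflections with arbitrary supports for general $w$ strictly between $(\max(n,k)+1)/2$ and $\max(n,k)$. It lies between $\lceil nk/w \rceil$ and (\ref{least}), and by Theorem~\ref{wide} it can exceed the former.

\section{Application}

In \cite{irving}, banded products store the orthogonal factors of a compressed blend shape matrix, and vectorization is suggested as a source of further speed. A vectorized kernel favors one fixed width $w$, whereas the widths of the two original bands are dictated by $n$ and $k$. The simplest remedy is to cut each row, or each column, of the rectangle into pieces of length at most $w$. This takes $\min(n \lceil k/w \rceil, k \lceil n/w \rceil)$ reflections. The table compares that count for $w=16$ with the exact minima from Theorems \ref{count} and \ref{wrap}.

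\begin{center}
\begin{tabular}{cc|ccc}
$m$ & $n$ & cut rows or columns & best band & best pattern \\ \hline
52 & 12 & 36 & 32 & 30 \\
72 & 36 & 108 & 84 & 81 \\
80 & 40 & 120 & 104 & 100
\end{tabular}
\end{center}

If every reflection occupies a record of $w$ floats, the last column has no padding in these examples and saves between one sixth and one quarter of the storage. These are counts only, and we have not measured running times or rounding errors.

\section{Acknowledgements}

Several ingredients are borrowed. Sweeping out Schubert varieties by successive plane rotations, which is the width one case of Theorem~\ref{range}, goes back to Bott and Samelson \cite{bott}. A construction which moves one basis vector at a time appears in \cite[\S 6]{milnor}. The correspondence between jumps and border strips is classical \cite{macdonald}, and tableaux with the fewest strips were enumerated by Stanley \cite{stanley}. The coloring in Theorem~\ref{count} is the standard argument for tiling by bars, as in de Bruijn's theorem \cite{debruijn}. Supports consisting of one pivot row and the last $k$ rows, which Theorem~\ref{wrap} subdivides, are used in \cite{mullhaupt}.

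\end{document}
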